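# Rigidity of Generalized TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized temporal difference (TD) learning estimates a value function by multiplying the TD error by a freely chosen weight function. Every weight gives an unbiased equation, but an estimating function must also be nonsingular in every environment. We ask which weights meet this second requirement. For continuous features that separate states in dimension at least two, a weight depending on the current state must be the TD weight, up to a constant matrix and a scalar factor of sharply limited range. No regularity of the weight is assumed, and the conclusion fails in dimension one. The best possible variance gain over least squares TD then tends to 4 as the discount factor tends to one. For analytic features, every such weight with short memory is an eligibility trace. Longer memory restores efficiency: on an explicit family with $m$ features, memory of order $m$ is necessary and sufficient.

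**Keywords:** reinforcement learning, model-free policy evaluation, estimating function, eligibility trace, projective rigidity

## 1. Introduction

Model-free policy evaluation has to work without knowledge of the environment. TD learning (Sutton, 1988) and least squares TD (LSTD) learning (Bradtke and Barto, 1996) come with a guarantee of this kind. Whichever Markov chain generates the data, their limiting equation has a unique solution as soon as the visited features span the parameter space (Tsitsiklis and Van Roy, 1997).

Ueno, Maeda, Kawanabe and Ishii (2011) placed these methods in a much larger semiparametric family. They require an estimating function to be unbiased and to have a nonsingular derivative, both for every value of the nuisance parameter. They showed that the martingale functions with the first property are the weighted sums of TD errors, and they found the weight of minimum variance. The second property was imposed as their Assumption 4(b).

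This article asks *which weights satisfy that assumption*. We call them universal, and we make four contributions.

(a) We determine the universal weights that depend on the current state, apart from one boundary case: they are mild rescalings of the TD weight (Theorem 2). The same holds asymptotically on finite grids (Theorem 3), but not on an interval (Proposition 4).

(b) We find the exact largest factor by which these weights can reduce the generalized variance of LSTD (Theorem 5).

(c) We show that a universal weight with short memory is a linear combination of recent features, up to a constant matrix (Theorem 6). Eligibility traces are thus forced by the definition of an estimating function.

(d) We construct universal weights with finite memory whose variance approaches the optimum (Algorithm 1 and Theorem 7). On an explicit family, we determine the order of the memory required (Theorem 8).

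Sections 2 and 3 describe the model and the question. Section 4 gives the characterizations and Section 5 the algorithm. We then turn to earlier work (Section 6), the explicit family (Section 7) and open points (Section 8).

## 2. Markov Reward Processes

Let $\mathcal S$ be a set of possible states, $\phi:\mathcal S\to\mathbb R^m\setminus\{0\}$ a feature map, and $\gamma\in(0,1)$ a discount factor. States are called *independent*, or a *basis*, if their feature vectors are. For a vector $u$ we write $u(s)=u^\top\phi(s)$.

**Assumption 1** *Some subset of $\mathcal S$ can be identified with a connected open set $\Omega\subset\mathbb R^D$, $D\ge2$, in such a way that $\phi$ is continuous on $\Omega$, $\phi(\Omega)$ spans $\mathbb R^m$, and each point of $\Omega$ has a neighborhood in which distinct states are independent.*

The assumption holds for linearly independent continuous features on $\Omega$ whose span contains the affine functions, such as polynomials, splines and finite elements. It forces $m\ge3$ (Lemma 11), and $m$ may be arbitrarily larger than $D$.

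A *chain* is a stationary Markov chain $(s_t)_{t\in\mathbb Z}$ on a finite subset of $\mathcal S$, not necessarily irreducible. Put
$$\phi_t=\phi(s_t),\qquad d_t=\phi_t-\gamma\phi_{t+1}.$$
The chain is *spanning* if $\mathbb E[\phi_t\phi_t^\top]$ is nonsingular.

We consider Markov reward processes (MRPs) with bounded rewards and value function $\theta^\top\phi$. The TD error $\varepsilon_{t+1}=\theta^\top d_t-r_{t+1}$ then has conditional mean zero and some conditional variance $\sigma^2(s_t)$. Every chain occurs with every $\theta$ and $\sigma$: take $r_{t+1}=\theta^\top d_t\pm\sigma(s_t)$ with independent fair signs. An MRP is *regular* if its chain is spanning, irreducible and aperiodic, and $\sigma>0$.

For a nonlinear model $g(s,\theta)$, our results apply at each fixed $\theta$ with $\phi=\partial_\theta g$. Throughout,
$$\delta=\sqrt{1-\gamma^2},\qquad \kappa=\frac{1+\delta}{1-\delta}.$$

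## 3. Estimating Functions and Universality

A *weight with memory $k$* is any function $w:\mathcal S^k\to\mathbb R^m$. It is *memoryless* if $k=1$. With $w_t=w(s_{t-k+1},\dots,s_t)$, the estimator solves $\sum_t w_t(d_t^\top\hat\theta-r_{t+1})=0$. Define
$$A_w=\mathbb E[w_td_t^\top],\qquad \Sigma_w=\mathbb E[\sigma^2(s_t)w_tw_t^\top],\qquad \mathrm{Av}_w=A_w^{-1}\Sigma_wA_w^{-\top}.$$

In a regular MRP with $A_w$ nonsingular, the asymptotic variance after $T$ steps is $\mathrm{Av}_w/T$. Moreover $\mathrm{Av}_w\succeq Q^{-1}$, with equality for
$$w^*(s)=\sigma^{-2}(s)\,\mathbb E[d_t\mid s_t=s],\qquad Q=A_{w^*}=\Sigma_{w^*}\succ0 \tag{1}$$
(Ueno et al., 2011, Lemma 3, Theorem 6 and Lemma 7). TD and LSTD use $w=\phi$.

On a chain that is not spanning, $A_w$ is singular for every $w$. The requirement of nonsingularity in all environments therefore takes the following form.

**Definition 1** *A weight is* universal on $S\subset\mathcal S$ *if $A_w$ is nonsingular for every spanning chain with states in $S$. It is* universal *if this holds for $S=\mathcal S$.*

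The weight may be designed with full knowledge of $\phi$ and $\gamma$, and it need not be continuous or measurable. For memoryless weights, our results are unchanged if only irreducible aperiodic chains are tested (Appendix A). With memory, admitting reducible chains means that nonsingularity must survive arbitrarily slow mixing.

## 4. Universal Estimating Functions in the MRP Model

### 4.1 Characterizing Memoryless Weights

**Theorem 2** *Suppose that Assumption 1 holds.*

*(a) Every universal memoryless weight has the form*
$$w(s)=c(s)R\phi(s)\qquad(s\in\mathcal S), \tag{2}$$
*where $R$ is a nonsingular matrix, $c>0$, and $c(s)\le\kappa c(s')$ for all independent $s,s'$.*

*(b) Conversely, (2) is universal if $R$ is nonsingular and $0<c(s)<\kappa c(s')$ for all $s,s'$. In that case the symmetric part of $R^{-1}A_w$ is positive definite for every spanning chain.*

Appendix C contains the proof. When distinct states are independent, the two parts differ only in whether the ratio may equal $\kappa$. Away from that boundary, solvability in every environment implies stability in every environment, since the single gain $R^{-1}$ stabilizes the mean online update.

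The matrix $R$ does not affect the estimator, and $c$ has little room: $\kappa\approx1.91$ for $\gamma=0.95$ and $\kappa\approx1.33$ for $\gamma=0.99$. A memoryless weight that is universal for all $\gamma<1$ gives exactly LSTD.

In particular, the optimal weight (1), or a fixed approximation to it, is not universal unless it has the form (2). Ueno et al. (2011, Section 5.1) observed that an inaccurate weight preserves unbiasedness. It generally does not preserve the guarantee of nonsingularity.

Their state space is finite. There, rigidity appears as the space is refined.

**Theorem 3** *Under Assumption 1, let $S_1\subset S_2\subset\cdots$ be finite subsets of $\Omega$ with dense union. Let $w^n$ be memoryless and universal on $S_n$. For every finite $F\subset\bigcup_nS_n$ there are nonsingular matrices $R_n$ and numbers $c_n(s)>0$ such that*
$$c_n(s)^{-1}R_n^{-1}w^n(s)\to\phi(s)\qquad(s\in F),$$
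*and $\limsup_n c_n(s)/c_n(s')\le\kappa$ for all independent $s,s'\in F$.*

This is also proved in Appendix C. The condition $D\ge2$ cannot be dropped, as Appendix D shows.

**Proposition 4** *Let $\mathcal S=[0,1]$, $m\ge2$ and $\phi(s)=(1,s,\dots,s^{m-1})^\top$. For all sufficiently small $\epsilon>0$, the weight $w(s)=(1,s,\dots,s^{m-2},s^{m-1}+\epsilon s^m)^\top$ is universal and is not of the form (2).*

### 4.2 Attainable Variance

**Theorem 5** *Suppose that Assumption 1 holds and that distinct states are independent. For every universal memoryless weight $w$ and every regular MRP,*
$$\left(\frac{\det\mathrm{Av}_\phi}{\det\mathrm{Av}_w}\right)^{1/m}\le\frac4{(1-\delta)^2}.$$
*For each $m\ge3$ and each $\gamma$, no smaller constant is valid for all such models. With $w^*$ in place of $w$, the left side is unbounded.*

See Appendix E for the proof. The constant is about $5.42$ at $\gamma=0.99$, and it tends to 4 as $\gamma\to1$. The bound applies even to a weight tailored to the true MRP.

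### 4.3 Weights with Memory

Memory enlarges the class. For example, $w_t=\sum_{j<k}\gamma^j\phi_{t-j}$ is universal, because $A_w=\mathbb E[\phi_t(\phi_t-\gamma^k\phi_{t+k})^\top]$. Its shape turns out to be unavoidable.

**Assumption 2** *$\mathcal S$ is a connected open subset of a Euclidean space, and $\phi$ is real analytic on $\mathcal S$.*

**Theorem 6** *Under Assumptions 1 and 2, let $w$ be universal with memory $k<m/2$. There is a nonsingular matrix $R$ such that, for all distinct states $s_1,\dots,s_k$,*
$$w(s_1,\dots,s_k)\in R\,\mathrm{span}\{\phi(s_1),\dots,\phi(s_k)\}.$$

The proof is in Appendix F. On such windows, $w_t=R\sum_{j<k}c_{t,j}\phi_{t-j}$ with scalar coefficients that may depend on the window. Thus $w$ is an eligibility trace, and it cannot contain a forecast of the next feature vector that leaves this span.

## 5. Learning Algorithm

Ueno et al. (2011, Lemma 5) showed that dependence on the past never reduces the optimal variance. Among universal weights, Theorem 5 and the next result show that it can reduce the variance by an unbounded factor. The idea is to use a candidate weight only while recent data certify that it is harmless.

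**Algorithm 1** Gated generalized LSTD

*Input:* any $\hat w:\mathcal S\to\mathbb R^m$, constants $\beta,\lambda,\Lambda>0$, and an integer $n\ge1$.

1. Set $N=\lceil 64n\Lambda/(\lambda\beta^2(1-\gamma)^2)\rceil$ and write $\hat w_i=\hat w(s_i)$.
2. Call time $t$ *good* if
$$\sum_{i=t-n}^{t-1}(\hat w_id_i^\top+d_i\hat w_i^\top)\succeq0,\qquad \sum_{i=t-n}^{t}\phi_i\phi_i^\top\succeq n\lambda I,\qquad \sum_{i=t-n}^{t}\hat w_i\hat w_i^\top\preceq n\Lambda I. \tag{3}$$
3. Set $\chi_t=1$ if the times $t-N+1,\dots,t$ are all good, and $\chi_t=0$ otherwise.
4. Solve $\sum_tw_t(d_t^\top\hat\theta-r_{t+1})=0$ with $w_t=\chi_t\hat w_t+\beta\phi_t$.

This weight has memory $n+N$.

**Theorem 7** *(a) For any input, the weight of Algorithm 1 is universal. On every chain,*
$$u^\top A_wu\ge\tfrac12\beta(1-\gamma)\,\mathbb E[u(s_t)^2]\qquad(u\in\mathbb R^m).$$

*(b) Fix a regular MRP and $\epsilon>0$, and let $\hat w=w^*$ on its states. The other inputs can be chosen so that $\mathrm{Av}_w\preceq(1+\epsilon)Q^{-1}$ in this MRP.*

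Appendix G gives the proof. Hence $Q^{-1}$ remains the infimum of the variance over universal weights, provided memory is allowed.

## 6. Related Work

Scherrer (2010) described memoryless weights as oblique projections and bounded their error when the equation is solvable. Kolter (2011) gave a sufficient condition for stability of TD under a changed state distribution. Sutton, Mahmood and White (2016) used memory to permit arbitrary scalar emphasis. These works do not determine which weights are solvable in every environment.

The closest result in reinforcement learning is that of Hutter, Yang-Zhao and Majeed (2019). They characterize non-uniqueness of projected Bellman equations when the weighting measure is fixed and the transitions vary. Here the measure is always stationary for the transitions, so TD itself never fails, and the question is whether anything else shares this property.

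In adaptive filtering, Sethares et al. (1988) and Sethares (1992) showed that the sign function, and a large class of other nonlinearities applied to the regressor, can destabilize least mean squares. Theorem 2 treats every weight, even when the regressors are confined to a prescribed surface. The gate in Algorithm 1 follows the idea of a passivity observer (Hannaford and Ryu, 2002).

Our geometric step is Lemma 12, which says that the signs of feature determinants determine the features projectively. Results of this kind are known for planar grids (Nešetřil and Valtr, 1998; Bárány, Pór and Valtr, 2021) and for planar measures whose supports have interior (Goaoc et al., 2018). They are also known for configurations to which points may be added anywhere in the ambient space (Goaoc and Padrol, 2025).

The planar part of our proof is therefore known in substance. We include a version based on the subdivision argument of conjoint measurement (Krantz et al., 1971). The additional step, Lemma 11, handles a fixed continuous surface of arbitrary codimension. The contrast between one and two dimensions parallels the theorem of Mairhuber (1956) on Haar systems.

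## 7. An Example with Memory of Order $m$

Let $m\ge3$, $\mathcal S=(\mathbb R^m\setminus\{0\})\times\mathbb R^m\times\mathbb R$ and $\phi(x,x',\tau)=x$. Assumptions 1 and 2 hold, with $\Omega$ the set on which $x'=0$, $\tau=0$ and the first coordinate of $x$ is 1.

Let the coordinates of $x_t\in\{\pm1\}^m$ flip independently with probability $(1-\gamma)/2$ at each step. Let an independent clock $\tau_t$ advance by 1 or 2 modulo $m$, with equal probabilities. Take
$$s_t=(x_t,x_{t+1},\tau_t),\qquad\sigma=1.$$
This MRP is regular, and its state contains an exact forecast of the next feature vector. We have
$$w^*(s_t)=d_t,\qquad Q=\delta^2I,\qquad \mathrm{Av}_\phi=\frac{Q^{-1}}{1-\gamma^2}.$$

**Theorem 8** *In this MRP the following hold.*

*(a) Every universal weight with memory $k<m/2$ satisfies*
$$\operatorname{tr}\mathrm{Av}_w\ge\frac{\operatorname{tr}Q^{-1}}{1-\gamma^2+\gamma^2k/m}.$$

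*(b) For every $\epsilon>0$, some universal weight with memory at most $Cm$ satisfies $\mathrm{Av}_w\preceq(1+\epsilon)Q^{-1}$, where $C$ depends only on $\gamma$ and $\epsilon$.*

The proof is in Appendix H. For fixed $\gamma$ and growing $m$, memory $o(m)$ gives no asymptotic improvement on LSTD, while memory $O(m)$ gives nearly all that is possible.

## 8. Discussion and Future Work

Theorem 2 does not decide the case of a ratio exactly equal to $\kappa$, and Theorem 3 gives no rate. Weights that depend on rewards or on the entire past are not classified. In particular, we do not claim that estimating $w^*$ from the whole trajectory leads to inconsistency. Methods that require designated states to be visited are not universal in our sense, although they may work when those visits are guaranteed. It would also be interesting to know which feature curves, beyond those of Proposition 4, escape rigidity.

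## 9. Conclusions

Unbiasedness leaves the weight of generalized TD learning free, but nonsingularity in every environment nearly determines it. Under our assumptions, only mildly rescaled TD remains without memory, and only eligibility traces remain with short memory. With enough memory, the same guarantee is compatible with nearly optimal variance.

## Appendix A. Chains and Cycles

For a random variable, $\|\cdot\|$ denotes the $L^2$ norm. The first lemma is the familiar angle bound behind the TD error constant $1/\delta$.

**Lemma 9** *For a chain and $u\in\mathbb C^m$, put $v=u^\top\phi_t$ and $e=u^\top d_t$. Then $\operatorname{Re}\mathbb E[\bar ve]\ge\delta\|v\|\|e\|$. The right side is positive if the chain is spanning and $u\ne0$.*

**Proof** Stationarity gives $\|v-e\|=\gamma\|v\|$. Hence
$$2\operatorname{Re}\mathbb E[\bar ve]=\delta^2\|v\|^2+\|e\|^2\ge2\delta\|v\|\|e\|,$$
and $\|e\|\ge(1-\gamma)\|v\|$. ∎

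A chain is determined by the law of $(s_0,s_1)$, and the laws of spanning chains on $S$ form a convex set. Along a segment, the probability of each finite path is continuous. This includes the endpoints, because that probability is at most the stationary mass of any state on the path.

So if $w$ is universal on $S$, then $\det A_w$ has one sign over all spanning chains on $S$. **We take this sign to be positive**, changing the sign of one component of $w$ if necessary.

Write $\bar w(s)=w(s,\dots,s)$. For a cycle $C$ of distinct states, traversed periodically, sum over one period to define
$$A_C=\sum_tw_td_t^\top=\sum_t(w_t-\gamma w_{t-1})\phi_t^\top.$$

**Lemma 10** *Let $w$ be universal on $S$, and let all states below lie in $S$.*

*(a) Every basis $b_1,\dots,b_m$ satisfies*
$$\det[\bar w(b_1),\dots,\bar w(b_m)]\,\det[\phi(b_1),\dots,\phi(b_m)]>0. \tag{4}$$

*(b) Let $z_1,\dots,z_{m-1}$ be independent states outside a cycle $C$. Define $u,\tilde u$ by*
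$$u^\top a=\det[a,\phi(z_1),\dots,\phi(z_{m-1})],\qquad \tilde u^\top a=\det[a,\bar w(z_1),\dots,\bar w(z_{m-1})].$$
*Then $\tilde u^\top A_Cu\ge0$.*

**Proof** A mixture of disjoint cycles is a chain. The uniform mixture of the self-loops at the $b_i$ has $A_w=\frac{1-\gamma}m\sum_i\bar w(b_i)\phi(b_i)^\top$, which gives (a).

Mixing $C$ with self-loops at the $z_i$ gives
$$\det\Big(A_C+M\sum_i\bar w(z_i)\phi(z_i)^\top\Big)\ge0\qquad(M>0),$$
the determinant being zero if the mixture is not spanning. By the Cauchy–Binet formula, this is a polynomial in $M$ of degree at most $m-1$. Its coefficient of $M^{m-1}$ is $\tilde u^\top A_Cu$, which gives (b). ∎

For memoryless weights, nonsingularity on irreducible aperiodic spanning chains suffices for this lemma. Any two such chains are joined by segments to an i.i.d. chain on the union of their states, so the sign is constant. Taking limits gives $\det A_w\ge0$ for all chains, and hence (b). For the uniform i.i.d. chain on a basis, $\det A_w$ is $(1-\gamma)m^{-m}$ times the product in (4), which gives (a).

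## Appendix B. Projective Rigidity of Feature Surfaces

Given a basis $b_1,\dots,b_m$, write $\phi(s)=\sum_ix_i(s)\phi(b_i)$, and put $f_i=x_i/x_1$ where $x_1\ne0$.

**Lemma 11** *Under Assumption 1, for every nonempty finite $F\subset\mathcal S$ there is a basis in $\Omega$ such that:*

*(i) $x_1$ has no zero on $F$;*

*(ii) for each $j\ge2$ there is $l\notin\{1,j\}$ for which the image of $\Omega\cap\{x_1\ne0\}$ under $(f_j,f_l)$ has nonempty interior.*

**Proof** *Generic vectors.* Consider the proper subspaces $L$ of the form $\operatorname{span}\phi(O)$, with $O\subset\Omega$ nonempty and open. Each is spanned by the features of finitely many rational points, so there are countably many.

Let $G_L$ be the interior of $\{s\in\Omega:\phi(s)\in L\}$. It is neither empty nor all of $\Omega$, so it has a boundary point $p_L\in\Omega$. By continuity, $\phi(p_L)\in L$. Let $F'$ consist of $F$ and all the $p_L$, and call $u$ *generic* if $u(s)\ne0$ throughout $F'$. Generic vectors exist because $F'$ is countable.

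We claim that if $u$ is generic and $u'\notin\mathbb Ru$, then $f(s)=u'(s)/u(s)$ is not locally constant on $\Omega_u=\{s\in\Omega:u(s)\ne0\}$. Otherwise some level set $O=\{s\in\Omega_u:f(s)=t\}$ is nonempty and open. The subspace $L=\operatorname{span}\phi(O)$ is orthogonal to $u'-tu$, so it is proper. Since $\phi(p_L)\in L$ and $u(p_L)\ne0$, we get $p_L\in O\subset G_L$. This is impossible for a boundary point of an open set, which proves the claim. In particular, $f$ takes uncountably many values.

*The basis.* Choose a generic $u$ that maximizes the dimension of
$$Z=\operatorname{span}\{\phi(s):s\in\Omega,\ u(s)=0\}.$$
Suppose that $\dim Z<m-1$. Pick $u'\perp Z$ with $u'\notin\mathbb Ru$, and a value $t=f(s)\notin f(F')$ with $s\in\Omega_u$. Then $u'-tu$ is generic. It vanishes at all zeros of $u$ in $\Omega$ and also at $s$, where $\phi(s)\notin Z$. This contradicts maximality.

So $u$ has independent zeros $b_2,\dots,b_m\in\Omega$. Take any $b_1\in\Omega_u$. Then $x_1(s)=u(s)/u(b_1)$, which gives (i).

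*Open images.* Fix $j\ge2$. By the claim and Assumption 1, there is a closed ball $K\subset\Omega_u$ on which $f_j$ is nonconstant and $(f_2,\dots,f_m)$ is injective. Suppose that each compact set $K_l=(f_j,f_l)(K)$, $l\notin\{1,j\}$, has empty interior.

For every open interval $J$ with rational endpoints, the set $\{t:\{t\}\times J\subset K_l\}$ is then closed and nowhere dense. By Baire's theorem, some $t$ strictly between $\min_Kf_j$ and $\max_Kf_j$ avoids all these sets. Put $E=\{s\in K:f_j(s)=t\}$. No set $f_l(E)$ contains an interval, so $f_2,\dots,f_m$ are constant on every connected subset of $E$. By injectivity, $E$ is totally disconnected.

A compact totally disconnected metric space has dimension zero, and $\mathbb R^D$ cannot be disconnected by a set of dimension at most $D-2$ (Hurewicz and Wallman, 1941, Section II.4 and Theorem IV 4). But $E$ disconnects the interior of $K$, which is homeomorphic to $\mathbb R^D$. This contradiction proves (ii). ∎

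**Lemma 12** *Under Assumption 1, let $w^n:\mathcal S\to\mathbb R^m$ be such that, for each fixed basis, (4) holds with $\bar w=w^n$ for all large $n$. For every nonempty finite $F\subset\mathcal S$ there are $R_n$ and $c_n(s)>0$, defined for large $n$, with $\det R_n>0$ and*
$$c_n(s)^{-1}R_n^{-1}w^n(s)\to\phi(s)\qquad(s\in F).$$
*If $w^n$ does not depend on $n$, neither do $R_n$ and $c_n$.*

**Proof** Each inequality below involves finitely many states and is asserted for all large $n$.

Take the basis of Lemma 11. Write $w^n(s)=\sum_iy_i^n(s)w^n(b_i)$ and $f_i^n=y_i^n/y_1^n$. Replace some of the $b_i$ by other states and apply (4). This shows that every nonzero minor of a matrix $(x_i(s))_{i,s}$ has the sign of the corresponding minor of $(y_i^n(s))_{i,s}$.

Fix $j\ge2$ and the associated $l$. Choose a state $o$ whose image under $(f_j,f_l)$ is an interior point with nonzero coordinates. For states with $x_1\ne0$, put
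$$P(s)=\Big(1,\frac{f_j(s)}{f_j(o)},\frac{f_l(s)}{f_l(o)}\Big),\qquad P_n(s)=\Big(1,\frac{f_j^n(s)}{f_j^n(o)},\frac{f_l^n(s)}{f_l^n(o)}\Big).$$
Nonzero minors formed from the vectors $P(s)$ keep their signs when $P$ is replaced by $P_n$.

For rational $(\xi,\eta)$ in a small open square centered at the origin, choose a state $s(\xi,\eta)$ with $P=(1,e^\xi,e^\eta)$, taking $s(0,0)=o$. Call these *grid states*. At them, write $P_n=(1,e^{X_n},e^{Y_n})$. By the $2\times2$ minors, the functions $X_n$, $Y_n$ and $X_n-Y_n$ preserve strict inequalities between values of $\xi$, $\eta$ and $\xi-\eta$, respectively. All three vanish at the origin.

*Step 1: linearity up to scale.* Put $U_n(\xi)=X_n(\xi,0)$ and $V_n(\eta)=Y_n(0,\eta)$. If $\xi'-\xi<\eta'-\eta$, then for small rational $h>0$,
$$U_n(\xi')-V_n(\eta')<(X_n-Y_n)(\xi'+h,\eta'-h)<(X_n-Y_n)(\xi-h,\eta+h)<U_n(\xi)-V_n(\eta).$$
Thus $U_n(\xi')-U_n(\xi)<V_n(\eta')-V_n(\eta)$. Exchanging primed and unprimed variables gives the same implication with $>$.

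Let $\xi,\eta\ne0$. Divide the interval between $0$ and $\xi$ into $N$ equal parts, and the interval between $0$ and $\eta$ into $N'$ equal parts. Comparing increments and averaging shows that
$$|\xi|/N<|\eta|/N'\ \Longrightarrow\ |U_n(\xi)|/N<|V_n(\eta)|/N',$$
and likewise with $>$. Since signs are preserved, $U_n(\xi)/V_n(\eta)\to\xi/\eta$.

Fix a small rational $\eta_0>0$ and put $\alpha_n=V_n(\eta_0)/\eta_0>0$. Then $U_n(\xi)/\alpha_n\to\xi$ and $V_n(\eta)/\alpha_n\to\eta$. The bounds $U_n(\xi-h)<X_n(\xi,\eta)<U_n(\xi+h)$ and their analogues for $Y_n$ give
$$X_n(\xi,\eta)/\alpha_n\to\xi,\qquad Y_n(\xi,\eta)/\alpha_n\to\eta.$$

*Step 2: $\alpha_n\to1$.* Suppose that $\alpha_n\to\alpha\in[0,\infty]$ along a subsequence. For $a,b>0$ put
$$\Psi_{a,b}(\alpha)=\int_0^ae^{\alpha t}dt\Big/\int_0^be^{-\alpha t}dt,\qquad\Psi_{a,b}(\infty)=\infty.$$
For finite $\alpha$ this is continuous and strictly increasing in both $\alpha$ and $a$.

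For small rational $a,b$, the determinant of $P$ at $o,s(a,-b),s(-b,a)$ is $(e^a-1)^2-(1-e^{-b})^2$. It has the sign of $\Psi_{a,b}(1)-1$. The corresponding determinant of $P_n$ is
$$(e^{X_n(a,-b)}-1)(e^{Y_n(-b,a)}-1)-(1-e^{Y_n(a,-b)})(1-e^{X_n(-b,a)}).$$
By Step 1, the ratio of these two positive products tends to $\Psi_{a,b}(\alpha)^2$.

Fix $b$, and take $a_0\in(0,b)$ with $\Psi_{a_0,b}(1)=1$. If $\alpha\ne1$, some rational $a$ near $a_0$ puts $1$ strictly between $\Psi_{a,b}(1)$ and $\Psi_{a,b}(\alpha)$. The two determinants then have opposite signs, a contradiction. Hence $\alpha_n\to1$, and $P_n\to P$ at every grid state.

*Step 3: states in $F$.* Suppose that $P_n(s)\not\to P(s)$ for some $s\in F$. Along a subsequence, $P_n(s)/|P_n(s)|$ tends to a vector $v$ that is not a positive multiple of $P(s)$. The first coordinate of $v$ is nonnegative, so $v$ and $P(s)$ are linearly independent.

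Take a grid state $z$ with $P(z)\notin\operatorname{span}\{v,P(s)\}$. The plane spanned by $P(z)$ and $v+P(s)$ strictly separates $v$ from $P(s)$. By density, a nearby plane spanned by the images of two grid states does too. The determinant at these two states and $s$ then changes sign from $P$ to $P_n$, a contradiction.

*Conclusion.* Put $a_j^n=f_j^n(o)/f_j(o)>0$, where $o$ depends on $j$, and $a_1^n=1$. We have shown that $f_j^n(s)/a_j^n\to f_j(s)$ for all $j$ and all $s\in F$. Define
$$R_n\phi(b_j)=a_j^nw^n(b_j),\qquad c_n(s)=y_1^n(s)/x_1(s)>0.$$
Then $\det R_n>0$ by (4), and
$$c_n(s)^{-1}R_n^{-1}w^n(s)=x_1(s)\sum_j\frac{f_j^n(s)}{a_j^n}\phi(b_j)\to\phi(s).$$
The definitions of $R_n$ and $c_n$ depend on $n$ only through $w^n$. ∎

## Appendix C. Proofs of Theorems 2 and 3

**Proof** *The form of the weight.* Let $w$ be universal and memoryless. By Lemmas 10 and 12, it has the form (2) on each finite set, with $c>0$ and $\det R>0$. The matrix spaces
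$$\mathcal M(F)=\{M:Mw(s)\in\mathbb R\phi(s)\text{ for all }s\in F\}$$
decrease as $F$ grows. Choose a finite $F$ containing a basis for which the dimension is least, and take the corresponding $R$. Then $R^{-1}\in\mathcal M(F)=\mathcal M(F\cup\{s\})$ for every $s$, so (2) holds everywhere. Exchanging $s$ into a basis contained in $F$ and applying (4) gives $c(s)>0$.

For Theorem 3, extend $w^n$ to $\Omega$ by its value at a nearest point $s^{(n)}\in S_n$. Since $s^{(n)}\to s$ and $\phi$ is continuous, Lemma 10(a) verifies the hypothesis of Lemma 12 on $\Omega$. This gives the asserted convergence.

*The ratio bound.* Let $s,s'$ be independent, and apply Lemma 11 to $\{s,s'\}$. Some $j$ has $f_j(s)\ne f_j(s')$. In the coordinates $(x_1,x_j,x_l)$, the two states therefore give independent vectors $p,p'\in\mathbb R^3$.

Choose $q=(1,q_2,q_3)$ outside their span, with $(q_2,q_3)$ interior to the image in Lemma 11(ii). The plane spanned by $q$ and $p'-\sqrt\kappa\,p$ omits $p$, and it contains a second point of that image. Take states representing the two points, together with the $b_i$ for $i\notin\{1,j,l\}$. These are independent states $z_1,\dots,z_{m-1}\in\Omega$ whose normal vector $u$ satisfies
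$$u(s')=\sqrt\kappa\,u(s)\ne0.$$

For Theorem 3, add these states to $F$, for each independent pair in $F$, before applying Lemma 12. Apply Lemma 10(b) to $R_n^{-1}w^n$, the cycle $(s,s')$ and the states $z_i^{(n)}$. Both $u_n$ and $\tilde u_n/\prod_ic_n(z_i)$ tend to $u$. After division by $u(s)^2$ we obtain
$$c_n(s)\big(1-\gamma\sqrt\kappa+o(1)\big)+c_n(s')\big(\kappa-\gamma\sqrt\kappa+o(1)\big)\ge0.$$
Since $\gamma\sqrt\kappa=1+\delta$, we have
$$1-\gamma\sqrt\kappa=-\delta,\qquad\kappa-\gamma\sqrt\kappa=\kappa\delta. \tag{5}$$
Hence $\limsup_n c_n(s)/c_n(s')\le\kappa$. For Theorem 2(a), the same calculation applies with the $z_i$ themselves and without error terms.

*The converse.* On the finitely many states of a spanning chain, multiply $c$ by a positive constant so that $\max|c-1|<\delta$. For real $u\ne0$, Lemma 9 gives
$$\mathbb E[c(s_t)ve]\ge(\delta-\max|c-1|)\|v\|\|e\|>0.$$
The left side is a positive multiple of $u^\top R^{-1}A_wu$. ∎

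## Appendix D. Proof of Proposition 4

**Proof** We show that for each $u$ there is $\tilde u$ such that
$$|\tilde u^\top w(s)-u(s)|\le\epsilon C_m|u(s)|\qquad(0\le s\le1), \tag{6}$$
where $C_m$ depends only on $m$. If the last coordinate $u_m$ is zero, take $\tilde u=u$.

Otherwise factor $u(s)=u_mp(s)p_1(s)$ into monic real polynomials, where $p$ collects the complex roots of modulus at most 2. Then $|p_1|\ge1$ on $[0,1]$. Divide to get $s^m=p(s)q(s)+\rho(s)$, with $\deg\rho\le m-2$. The coefficients of $p$ are bounded in terms of $m$, so $|q|\le C_m$ on $[0,1]$. The function
$$u^\top w(s)-\epsilon u_m\rho(s)=u(s)+\epsilon u_mp(s)q(s)$$
is a linear combination of the components of $w$, and it satisfies (6).

If $\epsilon C_m<\delta$, Lemma 9 gives $\tilde u^\top A_wu\ge(\delta-\epsilon C_m)\|v\|\|e\|>0$ for every spanning chain and every $u\ne0$. Hence $w$ is universal.

If (2) held, its first component would make $1/c$ a nonzero polynomial. Its last component would then make $(s^{m-1}+\epsilon s^m)/c(s)$ a polynomial of degree less than $m$, which is impossible. ∎

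## Appendix E. Proof of Theorem 5

**Proof** By Theorem 2 we may take $w=c\phi$, with $|c-1|\le\delta$ on the states of the chain. Then $\Sigma_w\succeq(1-\delta)^2\Sigma_\phi$.

Suppose that $A_wu=\nu A_\phi u$ with $u\in\mathbb C^m\setminus\{0\}$. Multiplying by $\bar u^\top$ and using Lemma 9 gives
$$|\nu-1|\,|\mathbb E[\bar ve]|=|\mathbb E[(c(s_t)-1)\bar ve]|\le\delta\|v\|\|e\|\le|\mathbb E[\bar ve]|.$$
So every eigenvalue of $A_\phi^{-1}A_w$ has modulus at most 2, and $|\det A_w|\le2^m|\det A_\phi|$. The bound follows.

For sharpness, start with the features $(1,s)$ on $(1,2)^{m-1}$. Adjoin states $p_i,q_i$ whose features are the $i$th unit vector and $\sqrt\kappa$ times that vector. Take the uniform mixture of the cycles $(p_i,q_i)$. Set
$$c(p_i)=1-\delta,\quad c(q_i)=1+\delta,\quad\sigma(p_i)=1,\quad\sigma(q_i)=0,$$
and $c=1$ elsewhere. By (5),
$$A_\phi=\frac{\delta^2}{m(1-\delta)}I,\qquad A_w=2A_\phi,\qquad\Sigma_\phi=\frac1{2m}I,\qquad\Sigma_w=(1-\delta)^2\Sigma_\phi,$$
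which gives equality.

Arbitrarily small perturbations make distinct states independent, put $c$ strictly within the range of Theorem 2(b), and make all transition probabilities among the adjoined states and all variances positive. By continuity, the constant is optimal. As the perturbations vanish, $\mathrm{Av}_\phi$ has a nonsingular limit. Meanwhile $Q^{-1}\to0$, because $\sigma(q_i)\to0$ and the vectors $\mathbb E[d_t\mid s_t=q_i]$ tend to a basis of $\mathbb R^m$. ∎

## Appendix F. Proof of Theorem 6

**Proof** The function $\bar w$ satisfies (4), which is all that the first step of Appendix C uses. Hence $\bar w=cR\phi$ with $c>0$ and $\det R>0$. Replace $w$ by $R^{-1}w$. Lemma 10(b) now gives, for every cycle $C$,
$$u^\top A_Cu\ge0\quad\text{whenever }u\text{ vanishes at }m-1\text{ independent states}. \tag{7}$$
These states may lie on $C$, since we can move them slightly off $C$ and pass to the limit.

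*Auxiliary states.* Fix distinct $s_1,\dots,s_k$. Let $V$ be the span of their features, with basis matrix $B$, and put $n=m-1-\dim V\ge k$. For $z\in\mathcal S^n$ define $u_z$ by
$$u_z^\top a=\det[a,B,\phi(z_1),\dots,\phi(z_n)].$$
Call $z$ *transversal* if $s\mapsto u_z(s)$ has nonzero gradient at every $z_i$.

Transversal tuples are dense. For each $i$, the squared norm of that gradient is analytic in $z$, so it suffices to show that it is not identically zero. Let $\bar\phi$ be $\phi$ modulo $V$. Its values span a space of dimension $n+1\ge2$. If $\bar\phi$ were everywhere linearly dependent with each of its partial derivatives, its direction would be constant on an open set. By analyticity its values would lie on a line, which is false. So we can choose $z_i$ where $\bar\phi$ and one partial derivative are independent, and choose the other $z_j$ to complete a basis of the quotient.

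*A recursion.* Fix a transversal $z$ and put $u=u_z\ne0$. The $z_i$ are independent modulo $V$. Let $C$ be any cycle on states among $s_1,\dots,s_k,z_1,\dots,z_k$, and suppose that it visits $z_i$ at time $t$.

Choose $h\perp V$ with $h(z_i)=1$ and $h(z_j)=0$ for $j\ne i$. As $\tilde z$ ranges near $z_i$, the number $\epsilon=u(\tilde z)/h(\tilde z)$ takes arbitrarily small values of both signs. The vector $u-\epsilon h$ vanishes at $\tilde z$, at the $z_j$ with $j\ne i$, and at all the $s_j$. These include $m-1$ independent states, so (7) gives
$$0\le(u-\epsilon h)^\top A_C(u-\epsilon h)=-\epsilon\,(u-\epsilon h)^\top(w_t-\gamma w_{t-1}).$$
Letting $\epsilon\to0$ from both sides yields $u^\top w_t=\gamma u^\top w_{t-1}$.

*Conclusion.* On the cycle $(z_1,\dots,z_k)$, the recursion gives $(1-\gamma^k)u^\top w(z_1,\dots,z_k)=0$. On the cycle $(s_1,\dots,s_k,z_1,\dots,z_k)$, it gives
$$0=u^\top w(z_1,\dots,z_k)=\gamma^ku^\top w(s_1,\dots,s_k).$$
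By density and continuity of $u_z$, we have $u_z^\top w(s_1,\dots,s_k)=0$ for all $z$. If $w(s_1,\dots,s_k)$ were outside $V$, some $n$ feature vectors would complete it and $B$ to a basis of $\mathbb R^m$. This is a contradiction. ∎

## Appendix G. Proof of Theorem 7

**Proof** (a) Fix a chain and a unit vector $u$. Put
$$v_t=u^\top\phi_t,\quad e_t=u^\top d_t,\quad a_t=u^\top\hat w_t,\quad\bar\chi_t=\frac1n\sum_{j=1}^n\chi_{t+j}.$$
By stationarity and the first condition in (3),
$$\mathbb E[\bar\chi_ta_te_t]=\frac1n\mathbb E\Big[\chi_t\sum_{j=1}^na_{t-j}e_{t-j}\Big]\ge0. \tag{8}$$

Let $K_t$ indicate that $\chi_t=1$ and $\chi_{t-1}\chi_{t+1}=0$. If $\chi_t\ne\bar\chi_t$, then $K$ equals 1 somewhere in $[t,t+n]$. The third condition in (3) therefore gives
$$\mathbb E[(\chi_t-\bar\chi_t)^2a_t^2]\le\mathbb E\Big[K_t\sum_{j=0}^na_{t-j}^2\Big]\le2n\Lambda p,$$
where $p=\Pr(\chi_{t-1}=0,\chi_t=1)=\Pr(\chi_t=1,\chi_{t+1}=0)$.

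For $0\le j<N$, the event $\{\chi_{t+j-1}=0,\chi_{t+j}=1\}$ implies that $t$ is good and that the last earlier time that is not good is $t+j-N$. These events are disjoint, so $Np\le\Pr(t\text{ is good})$. The second condition in (3) gives $\lambda\Pr(t\text{ is good})\le2\|v_t\|^2$.

Combining these bounds with (8), the Cauchy–Schwarz inequality and $\|e_t\|\le2\|v_t\|$, we get
$$\mathbb E[\chi_ta_te_t]\ge-4\sqrt{\frac{n\Lambda}{N\lambda}}\,\|v_t\|^2\ge-\tfrac12\beta(1-\gamma)\|v_t\|^2.$$
Adding $\beta\,\mathbb E[v_te_t]\ge\beta(1-\gamma)\|v_t\|^2$ proves (a).

(b) Choose $\lambda,\Lambda$ with $\mathbb E[\phi_t\phi_t^\top]\succ\lambda I$ and $\mathbb E[\hat w_t\hat w_t^\top]\prec\Lambda I$. Also $\mathbb E[\hat w_td_t^\top]=Q\succ0$. For a finite irreducible chain, the probability that an average of $n$ terms deviates from its mean by a fixed amount is exponentially small in $n$ (Dembo and Zeitouni, 1998, Section 3.1). Hence so is the probability that (3) fails.

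For fixed $\beta$ we have $N=O(n)$, so $\Pr(\chi_t=0)\to0$. Thus $A_w$ and $\Sigma_w$ converge to the matrices of $w^*+\beta\phi$. Both of those tend to $Q$ as $\beta\to0$. ∎

## Appendix H. Proof of Theorem 8

**Proof** (a) The clock makes any $k<m/2$ consecutive states distinct. By Theorem 6, the linear prediction $\hat d_t=A_w^\top\Sigma_w^{-1}w_t$ of $d_t$ lies in a subspace of dimension at most $k$ determined by $x_{t-k+1},\dots,x_t$.

Conditionally on these vectors, $d_t=x_t-\gamma x_{t+1}$ has covariance $\gamma^2\delta^2I$. Hence $\mathbb E|d_t-\hat d_t|^2\ge\gamma^2\delta^2(m-k)$, and
$$\operatorname{tr}\mathrm{Av}_w^{-1}=\mathbb E|\hat d_t|^2=m\delta^2-\mathbb E|d_t-\hat d_t|^2\le m\delta^2(1-\gamma^2+\gamma^2k/m).$$
Now use $\operatorname{tr}\mathrm{Av}_w\ge m^2/\operatorname{tr}\mathrm{Av}_w^{-1}$ and $\operatorname{tr}Q^{-1}=m/\delta^2$.

(b) Use Algorithm 1 with $\hat w(x,x',\tau)=x-\gamma x'$, $\lambda=\delta^2/8$ and $\Lambda=3$. In this MRP $\hat w_t=d_t$, so the first condition in (3) always holds.

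Put $\zeta_t=x_t-\gamma x_{t-1}$. Given $(x_i)_{i<t}$, its coordinates are independent and centered, with variance $\delta^2$ and range of length 2. For a unit vector $u$, the variable $u^\top\zeta_t$ is therefore conditionally sub-Gaussian with parameter 1 and has conditional variance $\delta^2$. Bernstein's inequality for sub-exponential martingale differences (Wainwright, 2019, Theorem 2.19) gives
$$\Pr\Big(\Big|\frac1n\sum_{i=1}^n(u^\top\zeta_i)^2-\delta^2\Big|>\frac{\delta^2}4\Big)\le2e^{-c_0\delta^4n},$$
with an absolute constant $c_0>0$.

The unit sphere has a $1/4$-net of at most $9^m$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net (Vershynin, 2012, Lemmas 5.2 and 5.4). Thus
$$\tfrac12\delta^2I\preceq\frac1n\sum_{i=1}^n\zeta_i\zeta_i^\top\preceq\tfrac32\delta^2I$$
except with probability at most $2\cdot9^me^{-c_0\delta^4n}$.

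Since $\sum_{i=1}^n\zeta_i\zeta_i^\top\preceq4\sum_{i=0}^nx_ix_i^\top$, the lower bound gives the second condition in (3). The chain $(x_t)$ is reversible, so the upper bound also applies to the $d_i$. With $n+1$ terms, it gives the third condition. Therefore
$$\Pr(\chi_t=0)\le4N\,9^me^{-c_0\delta^4n}.$$

Put $\Delta_t=w_t-d_t=\beta x_t-(1-\chi_t)d_t$. Take $n=\lceil C_1m\rceil$, with $C_1$ large enough in terms of $\gamma$ and $\beta$. As $|d_t|^2\le4m$,
$$\mathbb E[\Delta_t\Delta_t^\top]\preceq\big(2\beta^2+8m\Pr(\chi_t=0)\big)I\preceq3\beta^2I.$$
By the Cauchy–Schwarz inequality, both $A_w$ and $\Sigma_w$ are within $4\beta+3\beta^2$ of $\delta^2I$ in operator norm. Choosing $\beta$ small in terms of $\gamma$ and $\epsilon$ gives $\mathrm{Av}_w\preceq(1+\epsilon)Q^{-1}$. The memory $n+N$ is at most $Cm$, and the weight is universal by Theorem 7(a). ∎
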